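# The Price of Not Replicating: Sharp Budget Orders for Contextual Selection under Capped Sampling and Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CONE method of Jin, Shen, Lee and Shoemaker selects the best decision for each context from one simulation run per sampled point, without knowing the noise level. We determine the worst-case budget cost of working this way, relative to uniform sampling with known variances. We consider $K$ decisions, contexts in $[0,1]^d$, $L_1$-Lipschitz means, and normal noise with an $L_2$-Lipschitz standard deviation. Sampling may be sequential, with density at most $\Lambda$ times uniform. For a selection tolerance of at most $8L_1$ and an error probability $\alpha\le 1/(8K)$, the budget must be multiplied by
$$1+\left(\frac{(L_2/L_1)^d}{\Lambda\ln(1/\alpha)}\right)^{1/(2d+4)},$$
up to constants that depend only on $d$. The lower bound holds for every estimator and every such sampling rule. A static rule attains it when given $L_1$, $L_2$, the budget and the accuracy targets. With two decisions and large $L_2/L_1$, neighborhood averages under static sampling pay at least order $(L_2/L_1)^2$. The results extend to Hölder noise levels, where the price grows polynomially as the tolerance shrinks.

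## 1. Introduction

In contextual ranking and selection (R&S), a simulation budget is spent in advance so that a good decision can be prescribed as soon as a context is observed. When contexts form a continuum, replications at one point compete with coverage of the space. Jin et al. (2023) resolve this conflict in favor of coverage. Their Shrinking Neighborhood Estimation (SNE) averages single runs at nearby contexts. Their allocation rule, CONE, draws each new point from a density that is truncated above and below. For Lipschitz means and Lipschitz noise levels, they show that SNE estimates both consistently.

Consistency does not say how much budget is lost by giving up replications. This paper finds the order of that loss in the worst case. It therefore also shows how far any better estimator, or any better capped allocation rule, can go.

### 1.1. Challenges from single observations and unknown noise levels

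Heteroscedasticity is useful when the variances are known, because a few quiet runs can outweigh many noisy ones. A single response, however, does not reveal whether it came from a quiet context. Smoothness of the noise level helps, since nearby runs act as approximate replications.

A lower bound must therefore hide quiet regions inside a Lipschitz function. It must hide them from pairs of runs that happen to fall close together, and from a sequential rule that follows up on promising responses. An upper bound must use quiet runs without being able to identify them.

### 1.2. Unknown variances in selection and in estimation

Two streams of literature are relevant. The first estimates the variances and then uses them. With replications this is classical (Fuller and Rao 1978), and it is how Shen et al. (2021) treat heteroscedastic R&S with linear means. Without replications, Carroll (1982), Müller and Stadtmüller (1987) and Robinson (1987) smooth residuals across design points. For a fixed regular variance function, such weights are asymptotically as good as the true ones in linear models. The analysis of SNE, which builds on the single-observation search of Kiatsupaibul et al. (2018), likewise fixes the instance and lets the budget grow.

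The second stream estimates a common mean from single observations with arbitrary unknown variances. Chierichetti et al. (2014) showed that this can be polynomially harder than with known variances. Liang and Yuan (2020) proved lower bounds from two-component scale mixtures, with a transition when about $n^{1/4}$ of $n$ observations are quiet. Compton and Valiant (2024) matched these bounds up to logarithms, improving on Pensia et al. (2022) and Devroye et al. (2023). Han et al. (2026) give an empirical Bayes treatment, and Compton and Schramm (2026) study linear regression.

The second stream is the closest to our work. We take two ideas from it: hiding quiet observations in a scale mixture, and combining a median with a mode-seeking statistic. Its lower bounds do not apply here, because they do not require the variance to be a smooth function of a context chosen by the experimenter.

### 1.3. Gaps and Contributions

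The first stream finds no loss for a fixed smooth noise level, and the second finds a polynomial loss for unstructured noise. We know of no result that quantifies the loss between these extremes. Write $R=L_2/L_1$ for the ratio of the Lipschitz constants of the noise level and the mean. Under the assumptions of Section 2, we make three contributions.

1. We construct a random Lipschitz noise level whose quiet regions no capped sequential rule can exploit. It forces a budget inflation of order $1+(R^d/(\Lambda\ln(1/\alpha)))^{1/(2d+4)}$. The bound covers CONE combined with any estimator.
2. We give a single-observation procedure, tuned with $L_1$ and $L_2$, that attains this order. The match is simultaneous in $R$, the cap $\Lambda$ and the error probability $\alpha$, with no logarithmic gap.
3. We show that, for two decisions and large $R$, SNE under static sampling pays at least order $R^2$, however it is tuned. For fixed $\Lambda$ and $\alpha$, its price can thus be improved to $R^{d/(2d+4)}$ and no further.

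Section 2 defines the price. Sections 3 and 4 give the lower and upper bounds. Section 5 treats three examples, and Section 6 concludes. All proofs are in Section 7.

## 2. Problem Definition

The decision set $\chi$ has $K\ge2$ elements. The context space is $Y=[0,1]^d$ with the maximum norm. At stage $t\le T$, a procedure chooses $(x_t,y_t)$ and observes
$$G_t=f_{x_t}(y_t)+\sigma_{x_t}(y_t)Z_t,$$
where $Z_t$ is standard normal and independent of that choice and of the past. After stage $T$, it outputs a decision $\hat x(y)$ for every $y$. Smaller means are better. For a tolerance $\delta>0$, the loss at $y$ is
$$\upsilon_\delta(y)=P\Big\{f_{\hat x(y)}(y)>\min_xf_x(y)+\delta\Big\}.$$
This is the probability of false selection whenever all inferior decisions at $y$ are worse by more than $\delta$.

**Assumption 1.** Each $f_x$ is $L_1$-Lipschitz.

**Assumption 2.** Each $\sigma_x$ is positive, and $|\sigma_x(y)-\sigma_x(y')|\le L_2\|y-y'\|^\gamma$, where $\gamma\in(0,1]$.

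**Assumption 3.** Given the procedure's random seed and the earlier runs, $(x_t,y_t)$ has a density $a^{(t)}\le\Lambda/K$ on $\chi\times Y$, where $\Lambda\ge1$.

**Remarks.** Jin et al. (2023) assume $\gamma=1$. Under Assumption 3, almost surely no point is sampled twice. Uniform sampling has $\Lambda=1$. CONE samples in proportion to weights truncated to $[\lambda_L,\lambda_U]$. If its initial contexts are uniform, it satisfies Assumption 3 with $\Lambda=\max\{K,\lambda_U/\lambda_L\}$. An *instance* is a pair $(f,\sigma)$ that satisfies Assumptions 1 and 2.

### 2.1. The known-variance benchmark and the price

Throughout, $0<\delta\le8L_1$ and $0<\alpha\le1/(8K)$. Put
$$\epsilon=\frac\delta8,\qquad h=\frac{\epsilon}{L_1}\le1,\qquad R=\frac{L_2h^\gamma}{\epsilon},\qquad u=\ln\frac1\alpha .$$
For $\gamma=1$, this gives $R=L_2/L_1$. Let $B(y)=\{z\in Y:\|z-y\|\le h\}$, and define
$$I(y)=\min_{x\in\chi}\int_{B(y)}\frac{\epsilon^2}{\epsilon^2+\sigma_x^2(z)}\,dz .$$

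**Proposition 1.** *Suppose that sampling is uniform and $\sigma$ is known.*

*(a) There is a selection rule with $\upsilon_\delta(y)\le3K\exp(-TI(y)/(8K))$ for every instance and every $y$.*

*(b) For every $\sigma$, every $y$ and every selection rule, there is an $f$ satisfying Assumption 1 under which the rule loses at least $\epsilon$ at $y$ with probability at least $\frac14\exp(-6TI(y)/K)$.*

Thus $Ku/I(y)$ describes the known-variance budget under uniform sampling, up to constant factors in the budget and the tolerance.

**Definition.** The *price* $\Pi$ is the infimum of the numbers $p$ with the following property. For each budget $T\ge K$, some procedure that satisfies Assumption 3 achieves $\upsilon_\delta(y)\le\alpha$ for every instance and context with
$$T\ge p\,\frac{Ku}{I(y)} .$$
The procedure may depend on $T,\delta,\alpha,L_1,L_2,\gamma$ and $\Lambda$, but not on $f$ or $\sigma$.

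If $\sigma$ were known, Proposition 1(a) would give a price of at most 16. Our results are stated in terms of
$$\kappa_*=\left(\frac{R^{d/\gamma}}{\Lambda u}\right)^{\gamma/(d+2\gamma)} .\tag{1}$$
Except in the statements of Section 5, we now measure responses in units of $\epsilon$. Then $\epsilon=1$, $\delta=8$, $L_1=1/h$ and $L_2=R/h^\gamma$.

## 3. Hidden Quiet Regions

We construct a random noise level that ranges from $\Delta$ to $\kappa\Delta$. It is quiet on a fraction of order $\kappa^{-3/2}$ of the space. For a shift of size $\Delta$ in the mean, a run with known variance then carries average information of at least that order. We show that a capped rule obtains only order $\kappa^{-2}$.

Fix $\Delta>0$ and integers $J,M\ge1$. Set
$$\kappa=2^{8J},\qquad s_j=\kappa\Delta\,2^{-8j},\qquad \pi_j=2^{-12j-2\min(j,J-j)}\qquad(0\le j\le J).$$
At level $j$, partition $Y$ into congruent cubes of side $2^{-7j}/M$, and let $Q_j(z)$ be the cube that contains $z$. Give each cube $Q$ of level $j\ge1$ an independent mark $\omega_Q\in\{0,1\}$ with
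$$P\{\omega_Q=1\}=\pi_j/\pi_{j-1}\le2^{-10}.$$
This is a fractal percolation (Mandelbrot 1974) with level-dependent probabilities. Define
$$\sigma(z)^{1/\gamma}=\max\Big\{\Delta^{1/\gamma},\ \max_{1\le j\le J}\Big[s_{j-1}^{1/\gamma}-\omega_{Q_j(z)}L_2^{1/\gamma}\operatorname{dist}\big(z,\partial Q_j(z)\big)\Big]\Big\}.\tag{2}$$
Each decision receives an independent copy of $\sigma$.

Let $D(z)$ be the largest $j\in\{0,\dots,J\}$ such that $Q_1(z),\dots,Q_j(z)$ all have mark 1. Then $P\{D(z)\ge j\}=\pi_j$. Let $\underline\sigma$ be the deterministic function that (2) gives when every mark is 1.

**Lemma 1.** *Every realization of $\sigma$ satisfies Assumption 2, and $\sigma(z)=\max\{\underline\sigma(z),s_{D(z)}\}$. Suppose also that*
$$1/M\ge2^{10}d\,(\kappa\Delta/L_2)^{1/\gamma}.\tag{3}$$
*Then, in each level-0 cube, the expected fraction of points with $\sigma=\Delta$ is at least $\kappa^{-3/2}/2$.*

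### 3.1. Information under a fixed design

Consider runs of one decision at fixed contexts $z_1,\dots,z_N$ in one level-0 cube. Let $k_i$ be the deepest level at which $z_i$ shares a cube with another of these contexts, with $k_1=0$ if $N=1$. We write KL for Kullback–Leibler divergence.

**Lemma 2.** *Take two mean vectors that differ by at most $\Delta$ in each coordinate, and average the two laws of the responses over the marks. The divergence between the averaged laws satisfies*
$$\mathrm{KL}(z_1,\dots,z_N)\le\frac{30}{\kappa^2}\sum_{i=1}^N64^{k_i}.$$

**Remarks.** Two close runs with small residuals are evidence of a quiet region. The intermediate levels weaken this evidence by supplying many regions that are only moderately quiet. Sharing a cube of level $k$ multiplies the bound by $64^k$, while that cube has relative volume only $128^{-kd}$. The term $\min(j,J-j)$ in $\pi_j$ prevents a logarithmic loss from summing over levels.

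### 3.2. Information under dynamic random sampling

Let $\bar P_f$ be the law of the seed and all runs when the means are $f$ and the noise levels are drawn as above. A *unit* is a set $\{x\}\times Q$ with $Q$ a level-0 cube.

**Theorem 1.** *Suppose that Assumption 3 holds and $\Lambda T\le KM^d$. Let $f$ and $g$ be measurable with $|f-g|\le\Delta$. Let $N_{f,g}$ count the runs in units on which $f$ and $g$ are not identical. Then*
$$\mathrm{KL}(\bar P_f\,\|\,\bar P_g)\le\frac{820}{\kappa^2}\,\bar E_fN_{f,g}.$$

**Remarks.** Up to the constant, this is the bound for a noise level equal to $\kappa\Delta$ everywhere. A capped adaptive sequence can be embedded in a uniform sample roughly $\Lambda$ times as large (Haghtalab et al. 2021), but revealing that sample would multiply the bound by $\Lambda$. Our proof instead charges all the information from a unit to the first run in it. This gives the correct dependence on the cap.

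**Theorem 2.** *Under Assumptions 1–3, with $\delta\le8L_1$ and $\alpha\le1/(8K)$,*
$$\Pi\ge c\,(1+\sqrt{\kappa_*}),$$
*where $c>0$ depends only on $d$ and $\gamma$.*

**Remarks.** The value $\kappa_*$ balances two counts. A neighborhood holds about $(R/\kappa)^{d/\gamma}$ regions across which the noise can fall from $\kappa$ to 1. At noise level $\kappa$, it needs about $u\kappa^2$ runs. A capped rule cannot return often to one region while $\Lambda u\kappa^2\lesssim(R/\kappa)^{d/\gamma}$, that is, while $\kappa\lesssim\kappa_*$.

## 4. Patch Sampling and Multiscale Estimation

This section gives a procedure that matches Theorem 2. Its output may be arbitrary if $T<32K$, or at a context where some decision has no usable data.

### 4.1. The sampling rule

Put $M=\lfloor(T/(32K))^{1/d}\rfloor$ and $q=\lfloor\Lambda^{1/d}\rfloor$. Partition $Y$ into *cells* of side $1/M$, and split each cell into $q^d$ congruent subcubes. For each decision and each cell, independently choose one subcube uniformly at random, and call it the *patch*. Given the patches, draw all $T$ points independently from the density
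$$a(x,z)=\frac{1+q^d\,\mathbf 1\{z\text{ lies in a patch of }x\}}{2K}.$$
This density lies between $1/(2K)$ and $\Lambda/K$, so it also meets the positive lower bound required by Jin et al. (2023). It is uniform when $\Lambda<2^d$.

### 4.2. The estimator

Define
$$\eta=\max\{1,R(hMq)^{-\gamma}\},\qquad n=(4hM)^d,\qquad b_0=\sqrt{u/n}.$$
The noise level varies by at most $\eta$ within a patch.

Fix $x$ and $y$. A cell $Q$ is *usable* if it meets $B(y)$ and its patch for $x$ received at least five runs of $x$. Let $S_Q$ be the range of the first four responses, and let $G_Q$ be the fifth response. Give the cell the weight $A_Q=\eta/(\eta+S_Q)$. For a scale $m\in[1,\eta]$, put $b_m=\max\{m/\eta,b_0\}$ and
$$\psi_m(r)=b_m\operatorname{sgn}(r)+\sqrt{b_m}\,\frac{mr}{m^2+r^2},\qquad V_m(\theta)=\sum_{Q\text{ usable}}A_Q\,\psi_m(G_Q-\theta).$$
Let $m_0=2^{\lfloor\log_2\eta\rfloor}$. The estimate is computed in three steps.

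1. Take a weighted median of the $G_Q$ with weights $A_Q$. Round it to a nearest point $\theta$ of $m_0\mathbb Z$.
2. For $m=m_0,m_0/2,\dots,1$, replace $\theta$ by the largest point of $\{\theta+im:i\in\mathbb Z,\ |i|\le12\}$ at which $V_m>0$. If there is none, keep $\theta$.
3. Return $\hat f_x(y)=\theta$.

The selected decision $\hat x(y)$ minimizes $\hat f_x(y)$.

The second term of $\psi_m$ responds to quiet runs, but noisy runs that land near $\theta$ add variance to it. The first term draws enough signal from those same runs to offset that variance. The next lemma makes this precise.

**Lemma 3.** *There are absolute constants $\lambda,c_0>0$ with the following property. Let $b_0\le1\le m\le\eta$, let $X\sim N(\nu,\sigma^2)$, and put $\beta=\eta/(\eta+\sigma)$. Let $A\in[0,1]$ be independent of $X$, with $EA\ge\beta/6$ and $EA^2\le27\beta^2$. Then*
$$Ee^{-\lambda A\psi_m(X)}\le1-\frac{c_0\sqrt{b_m}}{1+\sigma^2}+b_0^2\qquad\text{if }m\le\nu\le22m,\tag{4}$$
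$$Ee^{-\lambda A\operatorname{sgn}X}\le1-\frac{c_0}{1+\sigma^2}\qquad\text{if }\nu\ge\eta.\tag{5}$$

**Theorem 3.** *Let $\delta\le8L_1$ and $\alpha\le1/(8K)$. There is a constant $C$, depending only on $d$, such that this procedure has $\upsilon_\delta(y)\le\alpha$ for every instance and context with $TI(y)\ge C(1+\sqrt{\kappa_*})Ku$. Hence, up to constants that depend only on $d$ and $\gamma$,*
$$\Pi\asymp1+\left(\frac{R^{d/\gamma}}{\Lambda\ln(1/\alpha)}\right)^{\gamma/(2d+4\gamma)}.\tag{6}$$

**Remarks.** Let $\gamma=1$. The price is bounded exactly when $\Lambda\ln(1/\alpha)\gtrsim(L_2/L_1)^d$. In particular, it is bounded as $\alpha\to0$ with everything else fixed, so a large-deviation analysis does not show this loss. At a fixed confidence level, removing it requires a cap of order $(L_2/L_1)^d$. Since our rule is static, sequential reallocation cannot improve the worst-case order.

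## 5. Examples

### 5.1. Neighborhood averages

Call a procedure *plain* if it meets three conditions:

- Its sampling rule ignores the responses and runs each decision at least once.
- Each $\hat f_x(y)$ is a convex combination of the responses of $x$, with weights that do not depend on the responses.
- It selects a minimizer of $\hat f_x(y)$.

SNE under any static rule is plain, whatever its tuning constants. So are nearest-neighbor averages and nonnegative kernel averages with preset tuning under static rules.

**Proposition 2.** *Let $K=2$. There are $c,R_0>0$, depending only on $d$, such that the price over plain procedures is at least $cR^2$ whenever $R\ge R_0$. This holds even without a cap.*

**Remarks.** Unlike (6), this bound does not fade as $\alpha\to0$. It does not cover response-dependent sampling, so for CONE itself we claim only Theorem 2.

### 5.2. Constant means

The loss persists when one decision is best everywhere. It also appears in the total probability of false selection used by Jin et al. (2023),
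$$\varpi=\int P\{\hat x(y)\text{ is not optimal at }y\}\,dP_Y(y),$$
where $P_Y$ is any given distribution of contexts.

**Proposition 3.** *Let $K=2$, $\gamma=1$ and $\mu>0$. Suppose that $H=(L_2/\mu)^d/\Lambda$ exceeds a constant depending on $d$. Then there is a budget $T$ such that every procedure satisfying Assumption 3 has $\varpi>1/16$ on some instance with $f_1\equiv0$ and $f_2\equiv\pm\mu$. On the same instance and with the same budget, uniform sampling with known variances achieves*
$$\varpi\le6\exp\big(-cH^{1/(2d+4)}\big),$$
*where $c>0$ depends only on $d$.*

### 5.3. Lipschitz variances

Suppose that the variance $\sigma_x^2$, rather than $\sigma_x$, is Lipschitz with constant $L_2^2$. Then Assumption 2 holds with $\gamma=1/2$, so Theorem 3 applies. For $\gamma=1/2$, the fields (2) have exactly this regularity, so Theorem 2 also holds for this smaller class. Here $R$ is proportional to $\delta^{-1/2}$. With all other parameters fixed, (6) gives
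$$\Pi\asymp\delta^{-d/(4d+4)}\qquad(\delta\to0).$$

## 6. Conclusion

Single observations suffice for consistency under unknown smooth heteroscedastic noise. In the worst case, capped sampling still cannot match the known-variance budget, and (6) gives the order of the shortfall. For Lipschitz noise levels, at a fixed cap and confidence level, the exponent of $L_2/L_1$ is $d/(2d+4)$. It equals $1/6$ in one dimension and approaches $1/2$ as $d$ grows.

These are statements about orders. The constants depend on the dimension and have not been optimized. The matching procedure uses $L_1$ and $L_2$, and we have not determined whether the same order is attainable without them.

## 7. Proof of statements

We use three standard facts.

**(F1)** Let $P,P'$ be probability measures with affinity $\mathcal A=\int\sqrt{dP\,dP'}$. For every event $E$,
$$\max\{P(E),P'(E^c)\}\ge\tfrac14\mathcal A^2\ge\tfrac14e^{-\mathrm{KL}(P\|P')}.$$
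Also, KL is at most the chi-square divergence (Tsybakov 2009, Section 2.4).

**(F2)** A sum $S$ of independent $[0,1]$-valued variables satisfies the Chernoff bound $P\{S\le ES/2\}\le e^{-ES/8}$.

**(F3)** For multinomial counts $N_i$ and nonnegative nonincreasing functions $g_i$, we have $E\prod_ig_i(N_i)\le\prod_iEg_i(N_i)$ (Joag-Dev and Proschan 1983).

### 7.1. Proposition 1

(a) For each $x$, average the responses with weights
$$w_t=\frac{\mathbf 1\{x_t=x,\ y_t\in B(y)\}}{1+\sigma_x^2(y_t)}.$$
Select the decision with the smallest average. By (F2), $\sum_tw_t\ge TI(y)/(2K)$ except with probability $e^{-TI(y)/(8K)}$.

Given the design, the average is normal, with bias at most 1 and variance at most $1/\sum_tw_t$. Its error therefore exceeds 4 with probability at most
$$e^{-TI(y)/(8K)}+2e^{-9TI(y)/(4K)}.$$
If all $K$ errors are at most 4, the loss is at most 8. A union bound finishes the proof.

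(b) Let $x$ attain the minimum in $I(y)$. Compare the two means $f_x(z)=\pm(1-\|z-y\|/h)_+$, with all other means zero. Selecting $x$ loses 1 under the plus sign, and not selecting it loses 1 under the minus sign. The affinity for one run is at least
$$1-\frac1K\int_{B(y)}\big(1-e^{-1/(2\sigma_x^2(z))}\big)dz\ge1-\frac{3I(y)}{2K}\ge e^{-3I(y)/K}.$$
Here we used $1-e^{-t/2}\le\frac32t/(1+t)$ and $3I(y)/(2K)\le3/4$. Affinities multiply over independent runs, so (F1) gives the claim. ∎

### 7.2. Lemma 1

The function $z\mapsto\omega_{Q_j(z)}\operatorname{dist}(z,\partial Q_j(z))$ is 1-Lipschitz on each cube and vanishes on cube boundaries. It is therefore 1-Lipschitz on $Y$. Hence $\sigma^{1/\gamma}$ is $L_2^{1/\gamma}$-Lipschitz, and Assumption 2 follows from $|a^\gamma-b^\gamma|\le|a-b|^\gamma$.

If $D=D(z)<J$, the bracket in (2) with $j=D+1$ equals $s_D^{1/\gamma}$. The earlier brackets are the same as for $\underline\sigma$. Every bracket with $j>D$ is at most $s_D^{1/\gamma}$, whatever the marks are. Thus $\sigma(z)=\max\{\underline\sigma(z),s_D\}$. If $D=J$, the identity holds because $s_J=\Delta\le\underline\sigma(z)$.

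Put $r=(\kappa\Delta/L_2)^{1/\gamma}$. Since $\gamma\le1$, we have $\underline\sigma(z)=\Delta$ whenever $\operatorname{dist}(z,\partial Q_j(z))\ge r2^{-8(j-1)}$ for all $j\ge1$. By (3), the fraction of a level-0 cube that violates the $j$th condition is at most
$$2d\,r\,2^{-8(j-1)}\,2^{7j}M\le2^{-j-1}.$$
So $\underline\sigma=\Delta$ on at least half of the cube. At each such point, $\sigma=\Delta$ with probability $\pi_J=\kappa^{-3/2}$. ∎

### 7.3. Lemma 2

Reveal the marks of all cubes that contain at least two of the contexts. This can only increase the divergence. Given these marks, the responses are independent, because each remaining mark affects at most one of them. It therefore suffices to bound the expected conditional divergence of response $i$ by $30\cdot64^k/\kappa^2$, where $k=k_i$.

Let $v$ be the difference of its two means, so $|v|\le\Delta$. Put $\tau_j=\max\{\underline\sigma(z_i),s_j\}$.

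If $D(z_i)=j<k$, the revealed marks determine the noise level $\tau_j$. These cases contribute at most
$$\sum_{j<k}\pi_j\frac{\Delta^2}{2s_j^2}\le\frac1{2\kappa^2}\sum_{j<k}16^j\le\frac{16^k}{\kappa^2}.\tag{7}$$

The remaining case, $D(z_i)\ge k$, has probability $\pi_k$. Write $\varphi_\tau$ for the $N(0,\tau^2)$ density. The conditional noise density is
$$p=\sum_{j\ge k}r_j\varphi_{\tau_j},\qquad r_k\ge\tfrac12,\qquad r_j\le\pi_j/\pi_k .$$
For $j\ge k$, we have $\varphi_{\tau_k}\ge(\tau_j/\tau_k)\varphi_{\tau_j}$ and $\tau_j/\tau_k\ge s_j/s_k$. Thus $p\ge s_j\varphi_{\tau_j}/(2s_k)$, and
$$\int\frac{(\varphi_{\tau_j}(\cdot-v)-\varphi_{\tau_j})^2}{p}\le\frac{2s_k}{s_j}\big(e^{v^2/\tau_j^2}-1\big)\le\frac{4\Delta^2s_k}{s_j^3}.$$
The last step uses $|v|\le\Delta\le s_j\le\tau_j$. By Minkowski's inequality,
$$\int\frac{(p(\cdot-v)-p)^2}{p}\le\frac{4\Delta^2s_k}{\pi_k^2}\Big(\sum_{j\ge k}\pi_js_j^{-3/2}\Big)^2 .$$
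Since $\pi_js_j^{-3/2}=s_0^{-3/2}4^{-\min(j,J-j)}$, the sum is at most $\frac83s_0^{-3/2}$. By (F1) and $\pi_k\ge2^{-14k}$, this case contributes at most
$$\frac{256}{9}\cdot\frac{2^{-8k}}{\kappa^2\pi_k}\le\frac{29\cdot64^k}{\kappa^2}.$$
Adding (7) proves the lemma. ∎

### 7.4. Theorem 1

**Reduction to nonnegative terms.** The marks in different units are independent, and the sampling densities cancel in a likelihood ratio. Hence $d\bar P_g/d\bar P_f=\prod_U\mathcal L_U$. Here $\mathcal L_U$ is the likelihood ratio of the two fixed-design laws in Lemma 2, evaluated at the runs in unit $U$. It equals 1 if $U$ is not visited.

Each $\mathcal L_U$ is itself the likelihood ratio for the mean that equals $g$ on $U$ and $f$ elsewhere. So $\bar E_f\mathcal L_U=1$. With $\phi(r)=r-1-\ln r\ge0$, it follows that
$$\mathrm{KL}(\bar P_f\|\bar P_g)=\sum_U\bar E_f\,\phi(\mathcal L_U).\tag{8}$$
Only units on which $f$ and $g$ differ contribute.

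**Removing the adaptivity.** Fix $U=\{x\}\times Q$. When $U$ contains $N$ runs, write $\phi(\mathcal L_U)=F_N(z_1,G_1,\dots,z_N,G_N)$. Under a fixed design, the expectation of $F_N$ over the marks and responses is $\mathrm{KL}(z_1,\dots,z_N)$.

Fix stages $t_1<\dots<t_N$, and evaluate $F_N$ at the runs of these stages. We bound its expectation on the event that $U$ is sampled exactly at these stages. Because $F_N\ge0$, we may enlarge the event, requiring only that the first visit occurs at $t_1$ and that stages $t_2,\dots,t_N$ fall in $U$.

Condition on all marks and on the history before stage $t_N$. By Assumption 3, the conditional expectation increases if we replace the law of the sampled point by $(\Lambda/K)\,dz_N$ on $Q$. After we integrate out $z_N$ and its response, the integrand depends only on the marks in $U$ and on the runs at $t_1,\dots,t_{N-1}$. We repeat this step for $t_{N-1},\dots,t_2$, and then integrate out the response at $t_1$.

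The time and location of the first visit are independent of the marks in $U$, since no earlier response depends on those marks. Averaging over them gives the bound
$$\bar P_f\{\text{first visit at }t_1\}\Big(\frac{\Lambda}{KM^d}\Big)^{N-1}\sup_{z_1\in Q}E\,\mathrm{KL}(z_1,\dots,z_N),\tag{9}$$
where $z_2,\dots,z_N$ are now independent and uniform on $Q$.

**Summation.** Let $k(z,z')$ be the deepest level at which $z$ and $z'$ share a cube. In each pair $z_i,z_{i'}$ with $i\ne i'$, at least one point is uniform and independent of the other. Therefore
$$E\,64^{k(z_i,z_{i'})}\le\sum_{k\ge0}64^k128^{-kd}\le2.$$
By Lemma 2, the supremum in (9) is at most $30\kappa^{-2}(N+2N(N-1))\le60N^2/\kappa^2$.

There are at most $T^{N-1}/(N-1)!$ choices of $t_2,\dots,t_N$. Since $\Lambda T\le KM^d$,
$$\bar E_f\phi(\mathcal L_U)\le\frac{60}{\kappa^2}\,\bar P_f\{U\text{ is visited}\}\sum_{N\ge1}\frac{N^2}{(N-1)!}.$$
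The series equals $5e$, and $300e<820$. The number of visited units that contribute to (8) is at most $N_{f,g}$, which proves the theorem. ∎

### 7.5. Theorem 2

**The means.** Take $f_1\equiv0$ and $f_x\equiv9$ for $x\ne1$. For $x\ne1$ and $y\in Y\cap(40h\mathbb Z)^d$, let $g^{x,y}$ agree with $f$ except that
$$g_x^{x,y}(z)=9-(18-\|z-y\|/h)_+ .$$
All these means satisfy Assumption 1. There are at least $(K/2)(40h)^{-d}$ alternatives. For each $x$, the regions where they differ from $f$ are at least $4h$ apart.

At $y$, any decision other than 1 loses 9 under $f$, while decision 1 loses 9 under $g^{x,y}$. Suppose that the divergence between the two laws is at most $u/4$. By (F1) and $\alpha\le1/16$, one of the two error probabilities is then at least
$$\tfrac14\alpha^{1/4}\ge2\alpha.\tag{10}$$

**The constant term.** Let $\sigma\equiv s$, where $s^2=1296\,T(40h)^d/(Ku)$ and $T\ge K$ is large enough that $s\ge1$. Under $f$, the modified region of some alternative receives at most $2T(40h)^d/K$ runs in expectation. Each such run contributes at most $18^2/(2s^2)$ to the divergence, so the divergence is at most $u/4$ and (10) applies. Also,
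$$TI(y)\ge\frac{Th^d}{2s^2}=\frac{Ku}{2592\cdot40^d}.$$
Hence $\Pi\ge1/(2592\cdot40^d)$. From now on, we may assume that $\kappa_*$ exceeds any constant depending on $d$ and $\gamma$.

**The parameters.** Use the field of Section 3 with $\Delta=18$. Set $c_1=1/(6560\cdot40^d)$ and
$$M=\big\lceil128(\Lambda u\kappa^2)^{1/d}/h\big\rceil,\qquad T=\big\lfloor c_1Ku\kappa^2h^{-d}\big\rfloor .$$
Then $\Lambda T\le KM^d$. Condition (3) holds if
$$(2^{18}d)^d\,18^{d/\gamma}\,\kappa^{2+d/\gamma}\le\frac{R^{d/\gamma}}{\Lambda u}.$$
By (1), this says that $\kappa\le c_2\kappa_*$ for a constant $c_2=c_2(d,\gamma)$. Let $\kappa$ be the largest power of $2^8$ that satisfies it. For large $\kappa_*$, we have $J\ge1$ and $c_1\kappa^2\ge1$. In particular, $T\ge K$ and $T\ge\frac12c_1Ku\kappa^2h^{-d}$.

**Every procedure errs.** Each unit meets the modified region of at most one alternative. By Theorem 1, some alternative $g=g^{x,y}$ satisfies
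$$\mathrm{KL}(\bar P_f\|\bar P_g)\le\frac{820}{\kappa^2}\cdot\frac{2T(40h)^d}{K}\le\frac u4 .$$
By (10), under $f$ or under $g$, the average of $\upsilon_\delta(y)$ over the marks is at least $2\alpha$.

**The benchmark is large.** The box $B(y)$ contains $N_0\ge(hM/2)^d\ge64u\kappa^2$ level-0 cubes. Their quiet fractions, where $\sigma=\Delta$, are independent. By Lemma 1 and (F2), for each decision these fractions sum to at least $N_0\kappa^{-3/2}/4$, except with probability
$$\exp(-N_0\kappa^{-3/2}/16)\le\alpha^4.$$
Outside an event of probability $K\alpha^4<\alpha$, this holds for all decisions. Since $1+\Delta^2=325$, we then have
$$I(y)\ge\frac{(h/2)^d\kappa^{-3/2}}{1300},\qquad\text{and so}\qquad TI(y)\ge c_3\sqrt\kappa\,Ku,\tag{11}$$
with $c_3=c_3(d)>0$.

Some realization of the marks therefore satisfies both (11) and $\upsilon_\delta(y)>\alpha$. It is an instance by Lemma 1. Hence $\Pi\ge c_3\sqrt\kappa\ge c_3\sqrt{c_2\kappa_*}/16$. ∎

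### 7.6. Lemma 3

Write $b=b_m\le1$, $s=\sigma/m$ and $v=1/(1+s)$. Let $X'=X/m$, whose mean $\nu'$ lies in $[1,22]$. We first show that
$$E\operatorname{sgn}X'\ge0.48\,v,\qquad E\frac{X'}{1+X'^2}\ge\frac{v^2}{704},\qquad E\frac{X'^2}{(1+X'^2)^2}\le3v.\tag{12}$$

For a standard normal $Z$, the first expectation equals $P\{|Z|\le\nu'/s\}\ge P\{|Z|\le v\}\ge0.48v$. This step needs only $\nu'\ge1$.

The second expectation equals
$$\int_0^\infty\frac r{1+r^2}\,\varphi_s(r-\nu')\big(1-e^{-2r\nu'/s^2}\big)dr .$$
The integrand is nonnegative, and the interval $[\nu'+s,\nu'+2s]$ has normal mass at least $1/8$. On this interval, $1/v\le r\le22/v$. Hence $r/(1+r^2)\ge v/44$, and the last factor is at least $1-e^{-2v}\ge v/2$.

The third expectation is at most $\min\{1,\pi/(\sqrt{2\pi}s)\}\le3v$. This proves (12).

With $c'=1/4224$, independence and (12) give
$$E[A\psi_m(X)]\ge c'\beta(bv+\sqrt b\,v^2),\qquad E[A^2\psi_m^2(X)]\le162(\beta^2b^2+\beta bv).$$
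If $b=m/\eta$, then $\beta b=m/(\eta+\sigma)\le v$. Otherwise $b=b_0$. In both cases, $\beta^2b^2\le\beta bv+b_0^2$.

Take $\lambda=c'/648$. Since $|\psi_m|\le3/2$ and $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$Ee^{-\lambda A\psi_m(X)}\le1-\tfrac12\lambda c'\beta(bv+\sqrt b\,v^2)+b_0^2 .$$
If $\sigma\le\eta$, then $\beta\ge1/2$. If $\sigma>\eta$, then $\beta b\ge m/(\eta+\sigma)\ge v/2$. In both cases,
$$\beta(bv+\sqrt b\,v^2)\ge\frac{\sqrt b\,v^2}2\ge\frac{\sqrt b}{4(1+\sigma^2)}.$$
This proves (4) with $c_0=\lambda c'/8$.

For (5), the first bound in (12) with $m=\eta$ gives $E[A\operatorname{sgn}X]\ge0.08\beta^2$. Hence
$$Ee^{-\lambda A\operatorname{sgn}X}\le1-\lambda(0.08-27\lambda)\beta^2 .$$
Since $\beta^2\ge1/(2(1+\sigma^2))$, (5) follows. ∎

### 7.7. Theorem 3

Fix $x$ and $y$. Put $\mu=f_x(y)$ and $\bar\kappa=\max\{1,\kappa_*\}$. It suffices to show that $P\{|\hat f_x(y)-\mu|>4\}\le\alpha^2$, because $K\alpha^2\le\alpha$.

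**Geometry.** For a cell $Q$, let $w_Q$ be the average of $1/(1+\sigma_x^2)$ over $Q$. Let $W$ be the sum of $w_Q$ over the cells that meet $B(y)$. Since $I(y)\le1$, a large $C$ ensures $T\ge32K$. Then $M^d\ge T/(2^{d+5}K)$, and
$$W\ge M^dI(y)\ge2^{-d-5}C\sqrt{\bar\kappa}\,u.\tag{13}$$
Since also $I(y)\le(2h)^d$, a large $C$ ensures $hM\ge1$ and $b_0\le1$. At most $(2hM+2)^d\le n$ cells meet $B(y)$. On these cells $|f_x-\mu|\le2$, and $f_x$ varies by at most 1 within each patch.

**Usable cells.** The numbers of runs in the patches are multinomial counts, independent of which patches were chosen. Each has mean at least 16, so by Chebyshev's inequality it is at least 5 with probability at least $8/9$. Let $W'$ be the sum of $w_Q$ over the usable cells. By (F3),
$$Ee^{-W'}\le\prod_Q\big(1-\tfrac89(1-e^{-w_Q})\big)\le e^{-W/2}.$$
Thus $P\{W'<W/4\}\le e^{-W/4}$.

From now on, condition on counts for which $W'\ge W/4$. The data from different usable cells are then independent. Because its patch is random, the fifth context in each usable cell is uniform on that cell.

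**The weights.** Condition further on the five contexts in one cell, and let $\sigma$ be the noise level at the fifth. The other four noise levels are within $\eta$ of $\sigma$. Hence $ES_Q\le1+4(\eta+\sigma)$. Jensen's inequality gives $EA_Q\ge\beta/6$, where $\beta=\eta/(\eta+\sigma)$.

If $\sigma\le2\eta$, then $EA_Q^2\le1\le9\beta^2$. If $\sigma>2\eta$, all four noise levels are at least $\sigma/2$. The event $S_Q\le r$ requires three responses to fall within $r$ of the first, so its probability is at most $(2r/\sigma)^3$. Therefore
$$ES_Q^{-2}=\int_0^\infty2r^{-3}P\{S_Q\le r\}\,dr\le\frac{12}{\sigma^2},\qquad EA_Q^2\le\frac{12\eta^2}{\sigma^2}\le27\beta^2 .$$
So Lemma 3 applies. Averaging its bounds over the contexts replaces $1/(1+\sigma^2)$ by $w_Q$.

**The starting point.** If the weighted median is below $\theta_-=\mu-\eta-2$, then $\sum_QA_Q\operatorname{sgn}(G_Q-\theta_-)\le0$. By (5) and Markov's inequality, this has probability at most $e^{-c_0W/4}$. The upper side is symmetric. Outside these two events, the rounded median is within $\eta+2+m_0\le8m_0$ of $\mu$.

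**The refinement.** Call scale $m$ *correct* if $V_m(\theta)$ has the strict sign of $\mu-\theta$ at every $\theta\in m\mathbb Z$ with $3m\le|\mu-\theta|\le20m$. These points are deterministic, and there are at most 41 of them. At each, the conditional mean of $G_Q-\theta$ has the sign of $\mu-\theta$ and absolute value in $[m,22m]$. By (4), the oddness of $\psi_m$ and the identity $nb_0^2=u$,
$$P\{\text{scale }m\text{ is not correct}\}\le41\exp\big(u-c_0\sqrt{b_m}\,W/4\big).\tag{14}$$

Suppose that scale $m$ is correct, and that the current estimate lies in $m\mathbb Z$ within $8m$ of $\mu$. All candidates are then within $20m$ of $\mu$. One candidate lies in $(\mu-4m,\mu-3m]$ and has $V_m>0$. No candidate at or above $\mu+3m$ has $V_m>0$.

The new estimate is therefore within $4m=8(m/2)$ of $\mu$, and it lies in $(m/2)\mathbb Z$. By induction, if the starting point is good and all scales are correct, the final error is at most 4.

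**Summing over scales.** Put $\rho=\max\{1,\bar\kappa b_0\}$. Since $hMq\ge(n\Lambda)^{1/d}/8$, definition (1) gives
$$R(hMq)^{-\gamma}\le8R(n\Lambda)^{-\gamma/d}=8\kappa_*(\kappa_*b_0)^{2\gamma/d}.$$
Hence $\eta\le8\bar\kappa\rho^2$. If $\rho=1$, then $\bar\kappa b_m\ge m/8$. If $\rho>1$, then
$$\bar\kappa b_m\ge\max\{m/(8\rho^2),\rho\}\ge(m/8)^{1/3}.$$
In both cases, $\sqrt{\bar\kappa b_m}\ge m^{1/6}/3$.

Write $C'=2^{-d-5}C$. By (13) and (14), the total failure probability is at most
$$e^{-C'u/4}+2e^{-c_0C'u/4}+41\sum_{j\ge0}\exp\big(u-c_0C'2^{j/6}u/12\big).$$
Since $u\ge\ln16$, this is at most $e^{-2u}$ once $C'$ is a large absolute constant. This proves the guarantee. Together with Theorem 2, it gives (6). ∎

### 7.8. Proposition 2

The balls of radius $36h$ around the points of $Y\cap(80h\mathbb Z)^d$ are disjoint. One of them, with center $y$, receives at most $T(80h)^d$ runs in expectation. With probability at least $1/2$, it receives at most $N=2T(80h)^d$ runs. The law of the design does not depend on the instance.

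Take $f_1\equiv0$, $\sigma_1\equiv1$ and $f_2(z)=\min\{27,\|z-y\|/h-9\}$. Choose $y^+,y^-\in B(y)$ at distance $h$ from each other, and consider the two noise levels
$$\sigma_2^\pm(z)=1+R\big(\|z-y^\pm\|/h-\tfrac14\big)_+^\gamma .$$
Both give instances with $I(y)\ge(h/4)^d/2$. At every $z$, at least one of the two noise levels is $R/4$ or more.

Condition on a design and weights with at most $N$ runs in the ball. Then $\hat f_2(y)-\hat f_1(y)$ is normal with mean at least $-9$, and the procedure errs when this difference is positive.

If $\hat f_2(y)$ puts weight at least $1/4$ outside the ball, the mean is nonnegative and the error probability is at least $1/2$. Otherwise, its squared weights sum to at least $9/(16N)$. The variance is then at least $R^2/(64N)$ under one of the two noise levels.

Add the two error probabilities and average over the design. For one of the two instances,
$$\upsilon_\delta(y)\ge\tfrac14\Phi(-72\sqrt N/R),$$
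where $\Phi$ is the standard normal distribution function. For $t\ge0$, Jensen's inequality gives
$$\Phi(-t)=\tfrac12e^{-t^2/2}Ee^{-t|Z|}\ge\tfrac12e^{-t^2/2-0.8t}.$$
This exceeds $4\alpha$ when $t\le\sqrt u/4$, because $u\ge\ln16$.

Take $T=\lfloor uR^2/(2\cdot288^2(80h)^d)\rfloor$, which is at least 2 when $R\ge R_0(d)$. Then $\upsilon_\delta(y)>\alpha$, while $TI(y)\ge cR^2Ku$. ∎

### 7.9. Proposition 3

Set $\epsilon=\mu/9$, $L_1=\epsilon$ and $\alpha=1/16$. Then $h=1$, $B(y)=Y$ for all $y$, and $\sqrt{\kappa_*}$ is a constant multiple of $H^{1/(2d+4)}$. Use the field and the budget from the proof of Theorem 2.

In units of $\epsilon$, the two means are $f_2\equiv9$ and $f_2\equiv-9$. Theorem 1 bounds their divergence by $820T/\kappa^2\le u/4$. Apply (F1) to the event $\{\hat x(y)=1\}$, with $y$ drawn independently from $P_Y$. Under one of the two signs, the average of $\varpi$ over the marks is at least $2\alpha$.

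The event (11) does not depend on $y$ here, and it fails with probability less than $\alpha$. Some realization therefore satisfies both (11) and $\varpi>1/16$. On that instance, every false selection loses $9>\delta$. Proposition 1(a) and (11) then show that the known-variance rule has
$$\varpi\le6e^{-TI(y)/16}\le6\exp\big(-cH^{1/(2d+4)}\big).\qquad∎$$
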